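# The Value of a Known Sample Size in Finite Memory Learning

Claude

*Autonomous unpublished manuscript*

A time-invariant machine that will be read after exactly $N$ observations can outperform every machine of the same size that must work in the limit. This paper determines how much memory that knowledge is worth. For every decision problem with bounded loss, it is shown that an $m$-state rule can be replaced, with arbitrarily small change in risk, by a rule with $m^{6+o(1)}$ states that may be read at any time from $N$ on. The bound does not involve $N$ or the distribution of the data. Bernoulli observations are then examined, and the exact exponent is found. In the infinite sample problem, $m^{3+o(1)}$ states suffice to reproduce whatever $m$ states can do at a known sample size, and order $m^3$ states are sometimes necessary.

## 1. INTRODUCTION

Consider a machine with state space $S=\{1,\dots,m\}$ that reads independent observations $X_1,X_2,\dots$ having an unknown common distribution $\mathscr P$. Starting from a fixed state $T_0$, it moves according to

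$$T_n=f(T_{n-1},X_n), \tag{1}$$

and its decision depends only on its current state. Transitions and decisions may be randomized, but may not depend on $n$. Write $\mu_{\mathscr P}(n)$ for the distribution of $T_n$.

Fix a family of distributions, a set of actions, and a loss with values in $[0,1]$. Let $R^*(m,N)$ be the infimum of the Bayes (or minimax) risk of $m$-state rules read at time $N$. Let $R^*(m,\infty)$ be the corresponding infimum for the limiting average loss. Cover, Freedman, and Hellman (1976) discovered that the natural inequality $R^*(m,\infty)\le R^*(m,N)$ is false. Thus the infinite sample theory, which contains most of the classical lower bounds, does not directly limit a machine designed for its sample size. We ask how many additional states are needed to restore the inequality.

Let $\|\cdot\|$ denote the $\ell_1$ norm. Given a rule and a sample size $N$, consider a second time-invariant rule whose decisions are elements of $S$. Let $\bar\mu_{\mathscr P}$ be the Cesàro limit of the distribution of its $n$th decision. We call the second rule a *$\delta$-substitute* if

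$$\|\bar\mu_{\mathscr P}-\mu_{\mathscr P}(N)\|\le\delta\qquad\text{for every }\mathscr P. \tag{2}$$

Let $M(m,\delta)$ be the least number of states that provides a $\delta$-substitute for every $m$-state rule, every sample space, and every $N$. Let $M_B(m,\delta)$ be the same number for the sample space $\{0,1\}$. In every decision problem,

$$R^*(M(m,\delta),\infty)\le R^*(m,N)+\delta\qquad\text{for all }N, \tag{3}$$

and $M_B$ may be used when the observations are Bernoulli.

It is not evident that these numbers are finite. An exact clock needs $N$ states. An approximate clock is not enough by itself, because the machine may be periodic with a period that depends on $\mathscr P$.

Section 3 proves that, once periodicity is removed, $N$ needs to be known only to a relative precision of about $1/m$. Section 4 uses this to construct a rule that times itself, and shows that

$$M(m,\delta)\le C\,m^6\delta^{-3}\ln^4(m/\delta). \tag{4}$$

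This rule needs no more observations than the original one.

The Bernoulli problem occupies Sections 5–7. The main result is that, for each fixed $0<\delta\le\frac12$,

$$c\,m^3\le M_B(m,\delta)\le m^{3+o(1)}\qquad(m\to\infty). \tag{5}$$

Hence $b$ bits of memory with a known sample size can always be replaced by $(3+o(1))b$ bits without it, and the factor 3 cannot be lowered.

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We assume $m\ge2$ and $0<\epsilon\le\frac12$, and put $\Lambda=\ln(m/\epsilon)>1$. The norm of a matrix is its largest absolute row sum.

## 2. HISTORY

Hellman and Cover (1970) solved the infinite sample problem for two simple hypotheses by means of a randomized saturable counter. Samaniego (1973) used counters to estimate a Bernoulli parameter, and Leighton and Rivest (1986) proved that the least mean square error has order $1/m$. Their lower bound expresses the limiting state probabilities through spanning trees, as ratios of polynomials of degree at most $m$. Aaronson and Drucker (2011) likewise used bounded degree to restrict the limiting behavior of coin-reading machines. At a fixed time $N$ the degree can be $N$, and these arguments do not apply as they stand.

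Flower and Hellman (1972) studied finite sample tests for Bernoulli data. Cover, Freedman, and Hellman (1976) proved the existence of optimal finite sample tests and gave the two-state example that refutes the inequality above. They also suggested a more cautious criterion, the supremum of the error over all $n\ge N$. The survey of Berg, Ordentlich, and Shayevitz (2024) adopts that criterion expressly to exclude machines tailored to one sample size. Theorem 1 below shows that the two criteria are polynomially equivalent in the number of states, up to an additive error. We know of no published bound on $M$ or $M_B$.

No such equivalence holds for time-varying rules. Cover (1969) showed that four states then give limiting error zero between any two coins, however close.

Several of our tools are borrowed. The polygon argument of Lemma 1 is a quantitative form of that of Dmitriev and Dynkin (1946). The contour integral in Lemma 2 is a standard way of using such an estimate; see Nagy and Zemánek (1999). A related regularity property in continuous time was proved by Yao (2002). The approximate clock is Erlang's method of stages, and the entropy bound in Lemma 4 is of the kind used by Neyman (2013). Lemma 5 is a version of Wilson's (1996) cycle popping in which only selected cycles are removed, as in Kassel and Kenyon (2017). Proofs of the forms we need are included.

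## 3. SMOOTHNESS IN THE SAMPLE SIZE

In this section $B$ is an arbitrary $m\times m$ stochastic matrix.

LEMMA 1. *If $0<|\phi|\le1/m$, then $\|(e^{i\phi}I-B)^{-1}\|\le Cm/|\phi|$.*

*Proof.* We may take $\phi>0$. Let $g$ be a complex column vector with $\max_x|g_x|=1$, and let $\eta=\max_x|(e^{i\phi}g-Bg)_x|$. We must show that $\eta\ge c\phi/m$. Put $h(\alpha)=\max_x\operatorname{Re}(e^{i\alpha}g_x)$. Each entry of $Bg$ is an average of entries of $g$, so

$$h(\alpha+\phi)\le h(\alpha)+\eta. \tag{6}$$

Suppose first that $h\le\frac12$ somewhere. From there, at most $2\pi/\phi$ steps of size $\phi$ lead to a point where $h\ge\cos\phi>0.87$. Then (6) gives $\eta\ge c\phi$.

Otherwise, $h$ is the support function of a polygon with at most $m$ vertices, and it exceeds $\frac12$ everywhere. The circle divides into at most $m$ arcs, of lengths $a_j$, on each of which $h$ is a sinusoid of amplitude at least $\frac12$. The integral of $|\sin|$ over an interval of length $a\le2\pi$ is at least $ca^2$. Therefore

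$$\int_0^{2\pi}|h(\alpha+\phi)-h(\alpha)|\,\mathrm d\alpha\ge c\phi\sum_j\big((a_j-\phi)^+\big)^2\ge c\phi\,\frac{(2\pi-1)^2}{m}.$$

The difference $h(\alpha+\phi)-h(\alpha)$ has integral zero, so by (6) the left side is at most $4\pi\eta$. Q.E.D.

LEMMA 2. *Let $Q=(I+B)^2/4$. For integers $n,r\ge1$ and $J\ge m^2$,*

$$\|B^nQ^J(B-I)^r\|\le m\,r!\,(Cm/n)^r+C^r(n+J)e^{-cJ/m^2}. \tag{7}$$

*Proof.* For $|z|>1$ we have $\|(zI-B)^{-1}\|\le1/(|z|-1)$. Together with Lemma 1 and the Neumann series, this gives $\|(zI-B)^{-1}\|\le Cm/|\phi|$ whenever $\phi=\arg z$ satisfies $0<|\phi|\le1/m$ and $|z|\ge e^{-c|\phi|/m}$.

Apply Cauchy's formula on the contour consisting of the curve $z=e^{i\phi-c|\phi|/m}$, $|\phi|\le1/m$; the arc $|z|=1+1/(n+J)$, $|\arg z|\ge1/m$; and the two radial segments joining them. This contour encloses every eigenvalue except 1. The pole at 1 is simple, because the powers of $B$ are bounded, and it is canceled by $(z-1)^r$.

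The first curve contributes at most

$$Cm\,2^r\int_0^\infty\phi^{r-1}e^{-cn\phi/m}\,\mathrm d\phi,$$

which gives the first term of (7). On the rest of the contour, $|z|^n\le C$, $|(1+z)/2|^{2J}\le Ce^{-cJ/m^2}$, $|z-1|\le3$, and the resolvent has norm at most $C(n+J)$. Q.E.D.

LEMMA 3. *Let $\mu$ be a probability vector with $\|\mu B-\mu\|\le\epsilon/(m\Lambda)$. For integers $n\ge0$ and $0\le s\le\epsilon n/(m\Lambda^2)$,*

$$\|\mu B^{n+s}-\mu B^n\|\le C\epsilon.$$

*Proof.* We use two absolute constants. First $C_2$ is chosen large compared with $1/c$ in (7), and then $C_1$ is chosen large.

The vectors $x_j=\mu B^j$ move by at most $\epsilon/(m\Lambda)$ per step. This proves the lemma if $n\le C_1m^2\Lambda^3/\epsilon$, so assume the contrary. Put

$$r=\lceil\log_2(m/\epsilon)\rceil,\qquad J_0=\lceil C_2m^2\Lambda^2\rceil,\qquad J_1=\lceil C_2m^2\Lambda\ln n\rceil.$$

Then $J_0\le J_1\le n/2$. For $j\ge J$, let $x_j^J=x_{j-J}Q^J$. This is the mean of $x_{j+\zeta}$ for a centered binomial variable $\zeta$ of variance $J/2$, so

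$$\|x_j^J-x_j\|\le\sqrt J\,\epsilon/(m\Lambda). \tag{8}$$

We claim that

$$\|x_j^{J_1}-x_j\|\le C\epsilon\qquad(j\ge n). \tag{9}$$

Let $a=\lceil m/\epsilon\rceil$. If $n<(a+1)J_1$, then $\ln n\le C\Lambda$ and (8) suffices. Otherwise, use $Q-B=(B-I)^2/4$ and apply Lemma 2 with exponents $aJ$ and 2. For $J_0\le J<J_1$,

$$\|x_j^{J+1}-x_j^J\|\le\|B^{aJ}Q^J(B-I)^2\|\le\frac{Cm^3}{(aJ)^2}+CaJe^{-cJ/m^2}.$$

These bounds sum to at most $C\epsilon$. With (8) at $J=J_0$, this proves (9).

Now let $y_t=x_{n+t}^{J_1}$ for $t\ge0$. Since $e^{-cJ_1/m^2}\le n^{-r-1}$, Lemma 2 bounds every $r$th difference of this sequence by $m\,r!(C_3m/n)^r$, where $C_3$ does not depend on $C_1$.

Let $\Pi$ be the polynomial of degree less than $r$ that interpolates $y_0,\dots,y_{r-1}$, and let $t_0=\lfloor n/(2C_3m)\rfloor$. For $C_1$ large, $t_0\ge2r^2$. Newton's formula gives, for integers $0\le t\le t_0$,

$$\|y_t-\Pi(t)\|\le\binom tr m\,r!\,(C_3m/n)^r\le m2^{-r}\le\epsilon.$$

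Markov's inequality for polynomials, applied to each linear functional of $\Pi$, gives $\max\|\Pi'\|\le(2r^2/t_0)\max\|\Pi\|$ on $[0,t_0]$. Also $\max\|\Pi\|\le\frac32+\frac12\max\|\Pi'\|$, so $\max\|\Pi\|\le3$. Consequently

$$\|y_s-y_0\|\le\epsilon+6r^2s/t_0.$$

This bound is trivially true for $s>t_0$ as well. It is at most $C\epsilon$ in the stated range of $s$, and (9) completes the proof. Q.E.D.

## 4. EXISTENCE OF A SELF-TIMED RULE

To apply Lemma 3 we need a multiple of the machine's unknown period. We obtain one by watching the machine return to a state. The next lemma shows that a typical return will serve.

LEMMA 4. *Let $\xi_t$ be a martingale whose values are probability vectors on $n$ points, and let $\sigma_0\le\sigma_1\le\cdots$ be finite stopping times. Let $O_j$ be the maximum of $\|\xi_s-\xi_t\|$ over $\sigma_{j-1}\le s,t\le\sigma_j$. Then $\sum_jEO_j^2\le32\ln n$.*

*Proof.* The triangle inequality and Doob's inequality give $EO_j^2\le16E\|\xi_{\sigma_j}-\xi_{\sigma_{j-1}}\|^2$. By Pinsker's inequality, the last expectation is at most twice the expected relative entropy of $\xi_{\sigma_j}$ with respect to $\xi_{\sigma_{j-1}}$. That expected relative entropy equals the expected decrease in entropy, and the decreases sum to at most $\ln n$. Q.E.D.

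THEOREM 1. *Let an $m$-state rule on any sample space be given, together with $N$ and $0<\delta\le\frac12$. There is a time-invariant rule with at most $Cm^6\delta^{-3}\ln^4(m/\delta)$ states whose $n$th decision has distribution within $\delta$ of $\mu_{\mathscr P}(N)$, for every $\mathscr P$ and every $n\ge N$.*

*Proof.* The new rule runs the old one, reports its state, and freezes it at a random time $\tau$. Put

$$k=\Big\lceil\frac{256m^2\Lambda^4}{\epsilon^3}\Big\rceil,\qquad\lambda=\frac{\epsilon^3}{m^2\Lambda^3},\qquad\omega=\frac{\epsilon}{4m\Lambda^2}. \tag{10}$$

If $N<16mk$, count to $N$ exactly. Otherwise let $\kappa=k/((1-\omega/2)N)$ and proceed as follows.

(a) Each step is independently declared a *tick* with probability $\kappa$. Let $\sigma$ be the time of the $k$th tick.

(b) Divide the times $0,\dots,2mk-1$ into $k$ blocks of $2m$. In each block, with probability $\lambda$, make an *attempt*: choose a time in the block uniformly, store the state at that time, and watch for it to recur within the block. The first successful attempt ends this search. Let $t$ be the time of the recurrence, $x$ the state, and $d<2m$ the time it took to recur.

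(c) Let $\tau$ be the first time at or after $\max(t,\sigma)$ that is congruent to $N$ modulo $d$. If the search fails, let $\tau=2mk$.

During the search, the rule stores the old state, the time, and at most one further time within the block and one further state. This takes $O(m^4k)$ states. The number of ticks up to time $t$ can be drawn from a binomial distribution when the search ends. Thereafter the rule stores the old state, $d$, the time modulo $d$, and the tick count up to $k$. This takes $O(m^3k)$ states.

Fix $\mathscr P$ and let $A$ be the transition matrix of the old rule. Put $n_0=\lfloor N/4\rfloor$ and consider the martingale $\xi_u=A^{n_0-u}(T_u,\cdot)$, $u\le n_0$. By Lemma 4, the expected number of blocks in which it oscillates by more than $\epsilon/(m\Lambda)$ is at most $32m^2\Lambda^3/\epsilon^2$. The probability of an attempt in such a block is therefore at most $32\epsilon$.

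At most $m$ times in a block are last visits to a state within that block. Given the trajectory, an attempt thus succeeds with probability at least $\frac12$, and the search fails with probability at most $e^{-\lambda k/2}\le\epsilon$. Except with probability $33\epsilon$, then, the search yields a triple $(t,x,d)$ satisfying

$$\|A^{n_0-t}(x,\cdot)(A^d-I)\|=\|\xi_{t-d}-\xi_t\|\le\epsilon/(m\Lambda). \tag{11}$$

The time $\sigma$ has mean $(1-\omega/2)N$ and variance at most $N^2/k$. By Chebyshev's inequality it is within $\omega N/4$ of its mean, except with probability $\epsilon$. In that event, since $2m\le\omega N/4$, a successful search gives

$$(1-\omega)N\le\tau\le N,\qquad\tau\equiv N\pmod d. \tag{12}$$

Condition on $\sigma$ and on the history through time $t$, and suppose that (11) and (12) hold. The conditional distributions of $T_\tau$ and $T_N$ are $A^{\tau-t}(x,\cdot)$ and $A^{N-t}(x,\cdot)$. Choose $n_1\equiv N\pmod d$ with $n_0\le n_1<n_0+d$, and apply Lemma 3 with

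$$B=A^d,\qquad\mu=A^{n_1-t}(x,\cdot),\qquad n=\frac{\tau-n_1}{d}\ge\frac{N}{4d},\qquad s=\frac{N-\tau}{d}\le\frac{\omega N}{d}.$$

Its hypothesis follows from (11), since multiplication by $A$ does not increase the norm. The two conditional distributions are thus within $C\epsilon$, and so are the unconditional ones. Finally $\Pr(\tau>N)\le\epsilon$, so the theorem follows on taking $\epsilon=c\delta$. Q.E.D.

*Remark.* The timer depends only on $m$, $N$, and $\delta$, and it sees only the states of the old rule. One timer therefore serves for every $m$-state Markov chain.

## 5. STRUCTURE OF THE BERNOULLI PROBLEM

Now let each observation be heads with probability $p=e^\theta/(1+e^\theta)$, and put $q=1-p$. Primes on functions of $\theta$ denote derivatives. Fix an $m$-state rule and any tick probability $0<\kappa<1$. We shall compress a long stretch of the machine's history into $m$ observations while retaining its duration modulo a given integer $d$.

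An *arrow* at $x$ records one step from $x$: the observation, the next state, and whether the step is a tick. Its *weight* $w$ is its probability, which is a constant times $p$ or $q$. Weights multiply along walks. A *configuration* assigns one arrow to each state, independently. A *$d$-cycle* is a simple directed cycle of unticked arrows whose length is divisible by $d$.

For $U\subseteq S$, let $W_d(U)$ be the probability that the configuration has no $d$-cycle within $U$. This is positive, since every arrow may be ticked. Let $\nu_d$ be the distribution of the configuration given that it has no $d$-cycle at all.

As $\theta$ varies, $\nu_d$ is an exponential family whose statistic is the number $Z$ of heads in the configuration. Let $V_d$ be the variance of $Z$ under $\nu_d$, and let $\psi_d=\ln W_d(S)$. Then

$$(EZ)'=V_d,\qquad\psi_d'=EZ-mp,\qquad\psi_d''=V_d-mpq. \tag{13}$$

An integer variable whose mean has fractional part $u$ has variance at least $u(1-u)$. Since $0\le EZ\le m$, changing the variable of integration to $EZ$ gives

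$$\int_{-\infty}^\infty V_d\,\mathrm d\theta\le m,\qquad\int_{-\infty}^\infty\sqrt{V_d}\,\mathrm d\theta\le\pi m. \tag{14}$$

DEFINITION. A *segment* from $x$ is obtained by running the machine from $x$ and erasing each $d$-cycle as it is closed. The segment ends at the first tick, or when a cycle of length not divisible by $d$ is closed. Its *trace* is the sequence of unerased arrows, including the last.

The trace determines the final state, the way the segment ended, and its duration modulo $d$.

A closed walk of unticked arrows is called *null* if, when its cycles are erased in order of completion, all of them are $d$-cycles. Let $G_d(U,x)$ be the total weight of null walks from $x$ to $x$ within $U$, including the empty walk. Let $a_d(U,x)$ be the total weight of those that return to $x$ exactly once. We omit the subscript $d$ while it is fixed.

LEMMA 5. (1) *For any independent arrow distributions with $W(S)>0$, and any $x\in U$,*

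$$1/G(U,x)=1-a(U,x)=W(U)/W(U-x). \tag{15}$$

(2) *The trace of a segment from $x$ is distributed as the path obtained by following the arrows of a $\nu_d$ configuration from $x$, until a ticked arrow is used or a state is repeated.*

*Proof.* A walk whose loop erasure visits $x_1,\dots,x_j$ decomposes uniquely into that path and, at each $x_i$, a closed walk avoiding $x_1,\dots,x_{i-1}$. The erased cycles are exactly those of the closed walks.

We prove (15) by induction on $|U|$. Apply the decomposition to a null walk that returns once to $x$, with its last arrow removed. By induction the product of the factors $G$ telescopes, giving

$$a(U,x)=\sum_\Gamma w(\Gamma)\,\frac{W(U-\Gamma)}{W(U-x)},$$

where $\Gamma$ runs over the $d$-cycles in $U$ through $x$. Distinct cycles of a configuration are disjoint, so $\sum_\Gamma w(\Gamma)W(U-\Gamma)=W(U-x)-W(U)$. Since $G=\sum_{j\ge0}a^j$, (15) follows.

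By the same decomposition, a possible trace $\eta$ with arrows at $x_1,\dots,x_j$ has probability $w(\eta)W(S-\{x_1,\dots,x_j\})/W(S)$. In a configuration containing $\eta$, no $d$-cycle passes through any $x_i$. This expression is therefore also the $\nu_d$ probability of containing $\eta$. Q.E.D.

We shall need all values of $d$ up to $2m$, since the relevant period changes with $\theta$. Summing (14) over $d$ would lose a factor $m$. The next two lemmas avoid this loss by showing that each state contributes to only a few values of $d$. Write $\rho_{d,x}=a_d(S,x)$.

LEMMA 6. *For every $d$ and $\theta$,*

$$\psi_d''\ge-C\Big(1+\sum_x\rho_{d,x}\Big)\ln m.$$

*Proof.* At the given $\theta$, let $F=\{x:\rho_x>\frac12\}$, so that $|F|\le2\sum_x\rho_x$. Call the other states *free*. Condition $\nu_d$ on the arrows at $F$, and use a tilde for the system in which these arrows are deterministic. They, and $F$, are held fixed when we differentiate.

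The conditional variance of $Z$ is $(m-|F|)pq+\tilde\psi''$. Since the variance is at least the mean conditional variance, $\psi''\ge-|F|+E\tilde\psi''$.

Put $L=\sum_{y\notin F}(\tilde G(S,y)-1)$. The probability of a choice of arrows at $F$ is its weight times $\tilde W(S)/W(S)$. By (15), for each free $y$,

$$E\tilde G(S,y)\le\frac{W(S-y)}{W(S)}=\frac1{1-\rho_y}\le1+2\rho_y.$$

Thus $EL\le2\sum_x\rho_x$, and it suffices to prove

$$\tilde\psi''\ge-2-2L\ln(2m). \tag{16}$$

We always have $\tilde\psi''\ge-m$, so assume $L<m$.

List the free states as $y_1,y_2,\dots$, and let $U_i=S-\{y_1,\dots,y_{i-1}\}$. Since $\tilde W(F)=1$, (15) gives

$$-\tilde\psi=\sum_i\sum_{j\ge1}\frac{\tilde a(U_i,y_i)^j}{j}=\sum_\gamma v(\gamma). \tag{17}$$

Here $\gamma$ runs, for every $i$, over the nonempty null walks at $y_i$ within $U_i$, and $v(\gamma)$ is the weight of $\gamma$ divided by its number of returns. Let $n=n(\gamma)$ be the number of its steps taken from free states, and let $h=h(\gamma)$ be the number of heads among them.

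To find the moments of $n$, turn each free arrow into a ticked one, independently with probability $1-u$. Then $\tilde W(S)$ becomes $P(u)=E\tilde W(S-Y)$, where $Y$ is the random set of affected states. Equation (17) becomes $-\ln P(u)=\sum vu^n$. At $u=1$ we have $\mathrm dP/\mathrm du=-L\tilde W(S)$. Also, summing over ordered pairs of free states,

$$\frac{\mathrm d^2P}{\mathrm du^2}=\sum_{y\ne z}\big[\tilde W(S)-\tilde W(S-y)-\tilde W(S-z)+\tilde W(S-y-z)\big]\ge-(m-1)L\tilde W(S),$$

because $\tilde W(S-y-z)\ge\tilde W(S-z)$. It follows that

$$\sum vn=L,\qquad\sum vn^2\le L^2+mL\le2mL,\qquad\sum vn\ln n\le L\ln(2m), \tag{18}$$

the last by Jensen's inequality.

This computation also shows that $\sum vn^2$ is a continuous function of $\theta$. By Dini's theorem the series converges locally uniformly, so (17) may be differentiated twice term by term. Since $v$ is a constant times $p^hq^{n-h}$,

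$$-\tilde\psi''=\sum v\,[(h-np)^2-npq]\le\sum v\,(h-np)^2.$$

For fixed $i$ and $n$, the walks in this sum are mutually exclusive initial pieces of the trajectory from $y_i$, and $h$ counts the heads in its first $n$ free steps. Hoeffding's inequality, $\Pr((h-np)^2>u)\le2e^{-2u/n}$, therefore gives

$$\sum_{\gamma:\ i,\,n\text{ fixed}}v\,\Big[(h-np)^2-\frac n2\ln(mn^3)\Big]^+\le\frac1{mn^2}.$$

Summing over $i$ and $n$, we obtain $-\tilde\psi''\le2+\frac12\sum vn\ln(mn^3)$. With (18), this proves (16). Q.E.D.

Let $D(m)$ be the largest number of divisors of a positive integer not exceeding $m$. It is classical that $D(m)=m^{o(1)}$.

LEMMA 7. *Let $V=\max_{1\le d\le2m}V_d$. Then*

$$\int_{-\infty}^\infty V\,\mathrm d\theta\le CmD(m)\ln^2m.$$

*Proof.* The walks counted by $\rho_{d,x}$ are mutually exclusive initial pieces of the trajectory from $x$. In each of them, the first cycle closed has length divisible by $d$. That length is at most $m$, so

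$$\sum_d\rho_{d,x}\le D(m). \tag{19}$$

Given that $S-x$ contains no $d$-cycle, the arrow at $x$ still shows heads with probability $p$. By (15), $\nu_d$ results from conditioning further on an event of probability $1-\rho_{d,x}$, which changes any probability by at most $\rho_{d,x}$. Hence $|\psi_d'|\le\sum_x\rho_{d,x}$ by (13), and $\sum_d|\psi_d'|\le mD(m)$.

Now $V\le mpq+\sum_d(\psi_d'')^+$ and $\int pq\,\mathrm d\theta=1$. Writing $(\psi_d'')^+=\psi_d''+(\psi_d'')^-$ gives

$$\int V\,\mathrm d\theta\le m+2mD(m)+\int\sum_d(\psi_d'')^-\,\mathrm d\theta.$$

For $|\theta|\le\ln m$, Lemma 6 and (19) bound the last integrand by $CmD(m)\ln m$. For $|\theta|>\ln m$ it is at most $2m^2pq$, whose integral over that range is at most $4m$. Q.E.D.

## 6. A COUNTER THAT REPLACES THE FINITE SAMPLE RULE

Take $k$ and $\kappa$ from the proof of Theorem 1, with $\kappa=\frac12$ if $N<16mk$. For two parameter values $\theta<\theta'$, put

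$$\Delta=\int_\theta^{\theta'}\sqrt V. \tag{20}$$

The derivative of the vector $\sqrt{\nu_d}$ has Euclidean length $\frac12\sqrt{V_d}$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. Thus, for $d\le2m$, sequences of $n$ independent $\nu_d$ configurations under $\theta$ and $\theta'$ can be coupled to agree except with probability $\sqrt n\,\Delta$. When $d=2m$ there is no conditioning, so the same bound holds for $nm$ ordinary observations.

Start the machine at $x$. Let $g_d^\theta(x,i)$ be the joint distribution of its state at the $i$th tick and the time of that tick modulo $d$. For $i=0$ this is the point mass at $(x,0)$.

LEMMA 8. *For $d\le2m$, $0\le i\le k$, and every $x$,*

$$\|g_d^\theta(x,i)-g_d^{\theta'}(x,i)\|\le C(\epsilon+\sqrt k\,\Delta)\ln m.$$

*Proof.* Let $\Phi_d$ be the maximum of the left side over $x$ and $i$. Divide the trajectory up to the $i$th tick into successive segments, beginning the erasure afresh in each. Let $\xi_t$ be the conditional distribution of the final state and residue, given the first $t$ steps. This is a martingale on at most $2m^2$ points. Up to the $i$th tick it equals $\Sigma^tg_d^\theta(T_t,j)$, where $j$ is the number of ticks remaining and $\Sigma$ adds one to the residue.

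Suppose a segment ends by closing a cycle of length $l$ at the state $y$, with $j$ ticks remaining. Call this closure *quiet for $\theta$* if

$$\|\Sigma^lg_d^\theta(y,j)-g_d^\theta(y,j)\|\le\epsilon/m, \tag{21}$$

and *loud for $\theta$* otherwise. The previous visit to $y$ lies in the same segment, and the intervening time is congruent to $l$ modulo $d$. A loud closure therefore makes $\xi$ oscillate by more than $\epsilon/m$ during that segment. By Lemma 4, the expected number of loud closures under $\theta$ is at most

$$32m^2\epsilon^{-2}\ln(2m^2)\le\epsilon k.$$

Their number exceeds $k$ with probability at most $\epsilon$. The same holds for $\theta'$.

Stop at the $i$th tick, or earlier at the first closure that is quiet for both parameters. By Lemma 5, the successive traces may be generated from independent $\nu_d$ configurations. Couple the first $4k$ of these under $\theta$ and $\theta'$. If they agree and we have not stopped after $4k$ segments, then more than $k$ closures are loud for one of the parameters. So, except with probability $2\epsilon+2\sqrt k\,\Delta$, the two runs have identical traces up to stopping.

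Suppose that they do. If they stop at the $i$th tick, the two stopped martingales are the same point mass. Suppose instead that they stop at a quiet closure. By (21) and $d\le2m$, each stopped martingale is within $2\epsilon$ of its average under the shifts by multiples of $l$. This averaging retains only the residue modulo $d_1=\gcd(d,l)$, which is a proper divisor of $d$. The two averages are therefore at distance $\|g_{d_1}^\theta(y,j)-g_{d_1}^{\theta'}(y,j)\|\le\Phi_{d_1}$.

Optional stopping now gives

$$\Phi_d\le8\epsilon+4\sqrt k\,\Delta+\max_{d_1\mid d,\ d_1<d}\Phi_{d_1},$$

with the maximum omitted when $d=1$. A chain of divisors of $d$ has at most $1+\log_2(2m)$ members. Q.E.D.

LEMMA 9. $\quad\|\mu_\theta(N)-\mu_{\theta'}(N)\|\le C(\epsilon+\sqrt k\,\Delta)\ln m.$

*Proof.* If $N<16mk$, couple all the observations. Otherwise, the proof of Theorem 1 lets us replace $T_N$ by $T_\tau$, at cost $C\epsilon$ under each parameter.

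Couple the first $2mk$ observations and use the same auxiliary randomization. Except with probability $C\sqrt k\,\Delta$, the searches then have the same outcome. If they fail, the outputs agree. If they succeed, they give the same $(t,x,d)$ and the same number $i\ge0$ of remaining ticks. Continue with fresh observations. Lemma 8 couples the state at time $\max(t,\sigma)$ together with that time modulo $d$. When these agree, both runs take the same number of further steps, fewer than $2m$, and we couple those observations directly. Q.E.D.

THEOREM 2. *For $0<\delta\le\frac12$,*

$$M_B(m,\delta)\le C\,m^3D(m)\,\delta^{-5}\ln^{12}(m/\delta).$$

*The substitute may be taken to be a randomized counter that moves up only on heads and down only on tails.*

*Proof.* Let $u=\epsilon/\sqrt k$. Choose points $\theta_1<\cdots<\theta_J$ that divide the real line into intervals on each of which $\int\sqrt V=u$, except that the last integral may be smaller. We have $J\ge1$ because $V\ge mpq$, and $J\le2\pi m^2/u$ by (14).

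Put $b_j=\theta_{j+1}-\theta_j$, with $b_0=b_J=\infty$. By the Schwarz inequality, $u^2\le b_j\int_{\theta_j}^{\theta_{j+1}}V$. Lemma 7 and $u\le1/m$ then give

$$J+\sum_j\frac1{b_j}\le Cu^{-2}mD(m)\ln^2m\le Cm^3D(m)\Lambda^6\epsilon^{-5}. \tag{22}$$

Form a list $t_1\le\cdots\le t_K$ in which $\theta_j$ appears $\lceil\beta(1+1/b_{j-1}+1/b_j)\rceil$ times. By (22), taking $\beta$ to be a large constant multiple of $\Lambda$ ensures that

$$K\le Cm^3D(m)\Lambda^7\epsilon^{-5},\qquad(K+1)e^{-\beta}\le\epsilon.$$

The counter has states $0,\dots,K$. On heads it moves from $s-1$ to $s$ with probability $\frac12\min(1,e^{-t_s})$. On tails it moves from $s$ to $s-1$ with probability $\frac12\min(1,e^{t_s})$. Otherwise it stays. Its limiting distribution satisfies

$$\pi_s/\pi_{s-1}=e^{\theta-t_s}. \tag{23}$$

Give state $s$ the label $t_s$, with $t_0=t_1$. In state $s$, draw the decision from $\mu_{t_s}(N)$.

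If $\theta\le\theta_j$, multiplying (23) across the copies of $\theta_{j+1}$ shows that every state with label at least $\theta_{j+2}$ has probability at most $e^{-\beta}$. Similarly, if $\theta\ge\theta_j$, the same holds for every state with label at most $\theta_{j-2}$. Thus, except with probability $\epsilon$, the integral (20) between $\theta$ and the label is at most $2u$.

By Lemma 9, the limiting distribution of the decision is within $C\epsilon\ln m$ of $\mu_\theta(N)$. For $p=0$ or $1$ the counter is absorbed at an end, and the same bound follows from Lemma 9 by continuity. Take $\epsilon=c\delta/\ln m$. Q.E.D.

## 7. A COMPOSITE TESTING PROBLEM

We now show that the exponent in Theorem 2 is exact. The idea is to let rare events delay a periodic machine. It keeps no count of the delays, but a reader who knows $N$ can recover their number modulo the period.

Let $d\ge400$ and $a=\lfloor d/400\rfloor$, and define

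$$p_j=\frac12\Big(\frac{j}{2d}\Big)^{1/d},\qquad a\le j\le2a.$$

The hypotheses are

$$H_0:\ p=p_j\text{ for some even }j,\qquad\qquad H_1:\ p=p_j\text{ for some odd }j. \tag{24}$$

THEOREM 3. *With $N=d^32^d$ observations, a deterministic time-invariant rule with $2d$ states tests* (24) *with error probability at most $1/20$ for every $j$. Every randomized time-invariant rule whose limiting average error is at most $1/3$ for every $j$ has at least $a^2d/4$ states.*

*Proof.* The first rule works in rounds. It reads $d$ observations, remembering its position in the round and whether all have been heads. If all $d$ are heads, it idles for one additional step before the round ends. It needs one state for position 0, two for each other position, and one idle state.

Let $R=N/d$, and let $Y$ be the number of delayed rounds among the first $R$. Under $p_j$, this is binomial with mean $Rp_j^d=jd/2$. By Chebyshev's inequality,

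$$\Pr(|Y-jd/2|\ge d/4)\le8j/d\le0.04.$$

The probability that one of the last $d$ of these rounds is delayed is at most $d2^{-d}<0.01$.

Outside these two events, $Y<d^2$, time $N$ falls within the last $d$ of the $R$ rounds, and the position at time $N$ is $-Y$ modulo $d$. Decide $H_0$ when the circular distance from this position to 0 is less than $d/4$. This decision is then correct.

Now consider any rule with $K$ states. Let $F_\kappa(\theta)$ be its probability of deciding $H_0$ at the first tick. Apply Lemma 5 with modulus 1, for which a segment ends only at a tick. It shows that $F_\kappa$ is the $\nu_1$ mean of a function $g$ of the configuration, where $0\le g\le1$ and $g$ does not depend on $\theta$. Hence $F_\kappa'=\operatorname{Cov}(g,Z)$, and (14) gives

$$\int(F_\kappa')^2\,\mathrm d\theta\le\frac14\int V_1\,\mathrm d\theta\le\frac K4.$$

This is a form of the spanning tree argument of Leighton and Rivest (1986).

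Since $p_j\le\frac12$ and $\ln(p_{2a}/p_a)=(\ln2)/d$, the parameters in (24) lie in a $\theta$-interval of length at most $(2\ln2)/d$. By the Schwarz inequality, the variation of $F_\kappa$ on this interval is at most $(K\ln2/(2d))^{1/2}$.

As $\kappa\to0$, $F_\kappa$ tends at each $p_j$ to the limiting average probability of deciding $H_0$. If the errors are at most $1/3$, consecutive limits differ by at least $1/3$. Therefore $a/3\le(K\ln2/(2d))^{1/2}$, which implies $K\ge a^2d/4$. Q.E.D.

For $\delta\le\frac12$, a $\delta$-substitute for the first rule gives a test with limiting error at most $\frac1{20}+\frac\delta2<\frac13$. Taking $d=\lfloor m/2\rfloor$ proves the lower bound in (5). Combining it with Theorem 2, we obtain the following.

THEOREM 4. *For every fixed $0<\delta\le\frac12$,*

$$\lim_{m\to\infty}\frac{\ln M_B(m,\delta)}{\ln m}=3.$$

## 8. SUMMARY

For all decision problems with independent, identically distributed observations and bounded loss, knowledge of the sample size saves a time-invariant rule at most a constant factor in bits of memory, at any fixed additive tolerance in the risk. It can be given up without increasing the number of observations. For Bernoulli observations, the largest possible saving relative to the infinite sample problem is asymptotically a factor of exactly three.

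Two questions are left open. For arbitrary sample spaces the exponent is known only to lie between 3 and 6. Also, Theorem 2 does not bound the time its counter takes to converge, and we do not know whether $m^{3+o(1)}$ states suffice when the substitute must be ready by time $N$.
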